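# A short proof of the efficiency of heterogeneity-adaptive shrinkage in linear panel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis and Hector (2026) shrink group-specific regression estimates towards a weighted centroid. Their main theorem states that, for every centroid involving at least two groups, some positive amount of shrinkage lowers the mean squared error, and it identifies the best amount. Their proof develops a matrix arithmetic–harmonic mean inequality. We show that this inequality can be avoided: it is enough that a sum of positive definite matrices exceeds each of its terms. The resulting proof takes a few lines and gives the theorem in full. It also shows that all participating groups can be improved at once, in every direction of the parameter space. The consistency and asymptotic normality results follow with little additional work.

## 1 Introduction

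An analyst who fits the same linear regression in several groups must decide how far to pool them. Separate fits are unbiased but noisy, while a common fit is precise but biased when the groups differ. Shrinkage estimators lie between these choices. Davis and Hector (2026), henceforth DH, estimate the coefficient vector $\beta_j\in\mathbb R^p$ of group $j$ by

$$
\widehat\beta_j=(1-\pi_j)\tilde\beta_j+\pi_j\widehat\theta,\qquad j=1,\dots,k. \tag{1}
$$

Here $\tilde\beta_j$ is the group's maximum likelihood estimator (MLE), $\pi_j\in[0,1]$, and the centroid $\widehat\theta$ averages the MLEs, weighting each by $\pi_j$ times its precision matrix. Their main result, Theorem 2, says that any vector $\pi$ with two or more positive entries can be rescaled so that (1) has smaller mean squared error (MSE) than the MLE. It also gives the optimal scale.

Results of this type have a long history. Hoerl and Kennard (1970) showed that a small ridge penalty always helps, because it reduces variance at first order and adds squared bias only at second order. Theobald (1974) extended the comparison to MSE matrices. For two data sources, Chen et al. (2015) and Hector and Martin (2024) establish gains from borrowing despite heterogeneity. Zhang et al. (2026) treat a scalar target with several auxiliary estimates, and Hector (2026) shrinks homoscedastic outcomes towards their least squares fit with a common weight.

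In the setting of DH, the weights are unequal, the precision matrices need not commute, and the centroid is correlated with the estimates being shrunk. The work lies in determining the sign of the first-order term. DH sum this term over the groups and then bound it with a weighted arithmetic–harmonic mean inequality for matrices. They prove that inequality using an auxiliary block matrix, a spectral decomposition, positivity of Kronecker products and a Schur complement. We know of no other proof of their theorem.

We keep DH's expansion of the MSE as a quadratic in the scale, but determine the sign *before* summing over groups. Each participating group contributes a positive term, because its weighted precision is smaller than the total weighted precision. This is a block version of the familiar fact that regression leverages are at most one (Hoaglin and Welsch, 1978). The only matrix fact required is that inversion reverses the positive definite order (Horn and Johnson, 1985, Section 7.7), which we verify in one line. Both facts are classical. Our contribution is to notice that they suffice.

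Section 2 recalls the estimator. Section 3 states the results, numbered as in DH, and Section 4 concludes. Proofs appear in the appendix, where Section B contains the entire proof of the main theorem.

## 2 The heterogeneity-adaptive estimator

### 2.1 Estimation with common covariates

Let $Y_j\sim\mathcal N(X_j\beta_j,\sigma_j^2I_{n_j})$ independently for $j=1,\dots,k$, where $k\ge2$. Each $X_j$ is fixed with full column rank $p$, and, as in DH's theory, each $\sigma_j^2>0$ is known. For symmetric matrices, $A\succ B$ means that $A-B$ is positive definite, and $A\succeq B$ that it is positive semi-definite. With $V_j=\sigma_j^2(X_j'X_j)^{-1}$, the MLEs satisfy

$$
\mathsf E\tilde\beta_j=\beta_j,\qquad \mathsf{var}(\tilde\beta_j)=V_j\succ0,\qquad \mathsf{cov}(\tilde\beta_i,\tilde\beta_j)=0\quad(i\ne j). \tag{2}
$$

We write $\beta$ and $\tilde\beta$ for the stacked vectors and $V=\text{block-diag}\{V_1,\dots,V_k\}$. The MSE of an estimator $\widehat\beta$ is $\mathsf E\|\widehat\beta-\beta\|^2$, so $\mathsf{MSE}(\tilde\beta)=\mathsf{tr}\,V$.

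Following DH, factor the weights as $\pi=cw$. The *scale* is $c\in[0,1]$, and the *ray* is a vector $w\in[0,1]^k$ with $\max_jw_j=1$. Both are nonrandom. Call group $j$ *active* if $w_j>0$. Define

$$
S=\sum_{j=1}^kw_jV_j^{-1},\qquad \widehat\theta=S^{-1}\sum_{j=1}^kw_jV_j^{-1}\tilde\beta_j,\qquad D_j=w_j(\tilde\beta_j-\widehat\theta), \tag{3}
$$

and let $D$ stack the $D_j$. Estimator (1) is then

$$
\widehat\beta(c,w)=\tilde\beta-cD. \tag{4}
$$

DH obtain this estimator from a Kullback–Leibler penalized likelihood, and Section A gives a brief derivation. In their notation, $w=\pi_r$ and $D=-\Pi_r\{KA(\pi_r)-I_{pk}\}\tilde\beta$.

### 2.2 Estimation with overlapping covariates

Suppose group $j$ also adjusts for its own covariates $Z_j$, with $(X_j,Z_j)$ of full column rank. Let $M_j=I-Z_j(Z_j'Z_j)^{-1}Z_j'$. The MLEs of the shared coefficients are Gaussian and satisfy (2) with $V_j=\sigma_j^2(X_j'M_jX_j)^{-1}$, and DH's estimator is again given by (3) and (4). Everything below therefore applies to this setting too.

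## 3 Theoretical support

The behavior of the estimator along a ray is governed by two numbers,

$$
g=\mathsf{tr}\,\mathsf{cov}(D,\tilde\beta),\qquad h=\mathsf E\|D\|^2=\mathsf{tr}\,\mathsf{var}(D)+\|\mathsf ED\|^2.
$$

These are exactly the numerator and denominator in DH's formulas for the optimal shrinkage. All results in this section hold for every $\beta$. Only Theorem 4 uses normality; the others use just the moments in (2). We begin with equal weights.

**Theorem 1** (DH). *Some $\pi\ne0$ gives an estimator with smaller MSE than $\tilde\beta$. Among vectors $\pi$ with equal entries, the best common value is $\pi^\star=g/h\in(0,1]$, where $g$ and $h$ are evaluated at $w=(1,\dots,1)$.*

The main theorem extends the improvement to every ray along which the estimator moves.

**Theorem 2** (DH). *Let $w$ be any ray for which $\widehat\beta(c,w)$ is not identically $\tilde\beta$. Then $g>0$, $h>0$, and $\mathsf{MSE}\{\widehat\beta(c,w)\}<\mathsf{MSE}(\tilde\beta)$ for all sufficiently small $c>0$. The unique minimizer of the MSE over $c\in[0,1]$ is*

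$$
c^\star=\min(g/h,\,1).
$$

The reason is that $g=\sum_jw_j\,\mathsf{tr}(V_j-w_jS^{-1})$. Each active group's term is positive, since $S\succ w_jV_j^{-1}$ gives $w_jS^{-1}\prec V_j$. By comparison, DH first prove $\sum_jw_jV_j\succeq(\sum_jw_j)^2S^{-1}$ and then compare $(\sum_jw_j)^2$ with $\sum_jw_j^2$. We need neither step.

The set of improving scales can be read off from the same calculation.

**Corollary 2.1** (DH). *For $w$ as in Theorem 2 and $c\in(0,1]$, we have $\mathsf{MSE}\{\widehat\beta(c,w)\}<\mathsf{MSE}(\tilde\beta)$ exactly when $c<2c^\star$.*

A smaller total MSE leaves open whether some groups gain at the expense of others. Working one group at a time answers this for small scales, and gives a statement not found in DH.

**Corollary 2.2.** *For $w$ as in Theorem 2 and all sufficiently small $c>0$, every active group $j$ satisfies*

$$
\mathsf E\big[\{\widehat\beta_j(c,w)-\beta_j\}\{\widehat\beta_j(c,w)-\beta_j\}'\big]\prec V_j.
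$$

Thus a single scale improves every nonzero linear combination of the coefficients within every active group. That scale may be smaller than $c^\star$.

For the large-sample results, DH take $n_j=na_j$ with $a_j>0$ and assume that each $n_jV_j$ has a positive definite limit. This amounts to

$$
nV\to\Lambda\succ0\qquad\text{as }n\to\infty. \tag{5}
$$

On rays excluded from Theorem 2 the estimator is the MLE, and we set $c^\star=0$.

**Theorem 3** (DH). *Under (5), $\widehat\beta(c^\star,w)$ is consistent for $\beta$. Its MSE is $O(n^{-1})$, uniformly in $w$ and $\beta$.*

DH state asymptotic normality without a separate proof. Their standardizing matrix is $\Omega_n=\mathsf{var}\{\widehat\beta(c^\star,w)\}$, which can be singular. For example, if all $\beta_j$ agree and $w=(1,\dots,1)$, then $c^\star=1$ by Section C, and all $k$ estimates coincide. The following formulation allows for this and yields their conclusion whenever the standardization is defined.

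**Theorem 4.** *Assume the Gaussian model and (5), with $w$ and $\beta$ fixed.*

*(i) If all active groups have the same $\beta_j$, then $\widehat\beta(c^\star,w)-\beta\sim\mathcal N(0,\Omega_n)$ for every $n$.*

*(ii) Otherwise, $\Omega_n$ is invertible for large $n$, and $\Omega_n^{-1/2}\{\widehat\beta(c^\star,w)-\beta\}\overset{d}{\to}\mathcal N(0,I_{pk})$.*

## 4 Conclusion

A small move towards the centroid helps because no group supplies all of the centroid's weight. This observation proves DH's main theorem and locates the gain in each active group.

Like DH's theorems, these results concern nonrandom weights and an oracle scale that depends on $\beta$. Weights estimated from the same data change the covariance calculation, and we make no claim about them. It would be useful to know how much of the group-level improvement survives data-driven selection.

## A Derivation of estimators

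This section links (4) to DH's objective function and is not used in the proofs. Let $\pi\neq0$ and $\|x\|_j^2=x'V_j^{-1}x$. Up to an additive constant, minus twice their penalized log-likelihood at $(b_1,\dots,b_k,\theta)$ is the sum over $j$ of

$$
\|b_j-\tilde\beta_j\|_j^2+\frac{\pi_j}{1-\pi_j}\|b_j-\theta\|_j^2
=\frac{\|b_j-(1-\pi_j)\tilde\beta_j-\pi_j\theta\|_j^2}{1-\pi_j}+\pi_j\|\tilde\beta_j-\theta\|_j^2.
$$

Minimizing over $b_j$ gives $b_j=(1-\pi_j)\tilde\beta_j+\pi_j\theta$ and leaves only the last term. The same holds when $\pi_j=1$, where the penalty stands for the constraint $b_j=\theta$. Minimizing $\sum_j\pi_j\|\tilde\beta_j-\theta\|_j^2$ over $\theta$ then gives the centroid in (3), since the factor $c$ in $\pi=cw$ cancels.

## B Proof of Theorem 2

Because $\tilde\beta-\beta$ has mean zero, $\mathsf E\{(\tilde\beta-\beta)'D\}=g$. Hence

$$
\mathsf{MSE}\{\widehat\beta(c,w)\}=\mathsf E\|\tilde\beta-\beta-cD\|^2=\mathsf{MSE}(\tilde\beta)-2gc+hc^2. \tag{6}
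$$

It suffices to show that $g>0$. Indeed, $D$ is then not almost surely zero, so $h>0$. The parabola (6) therefore decreases strictly on $[0,g/h]$ and increases afterwards, which gives the remaining claims.

By (2) and (3), $\mathsf{cov}(\widehat\theta,\tilde\beta_j)=S^{-1}w_jV_j^{-1}V_j=w_jS^{-1}$. Thus

$$
g=\sum_{j=1}^k\mathsf{tr}\,C_j,\qquad C_j=\mathsf{cov}(D_j,\tilde\beta_j)=w_j(V_j-w_jS^{-1}). \tag{7}
$$

At least two groups are active, since a single active group $j$ would give $\widehat\theta=\tilde\beta_j$ and $D=0$. So for each active $j$, the sum $S$ strictly exceeds its $j$th term:

$$
S\succ w_jV_j^{-1}\succ0.
$$

Inversion reverses this order: if $A=B+R$ with $B,R\succ0$, then $A(B^{-1}-A^{-1})A=R+RB^{-1}R\succ0$. Consequently $S^{-1}\prec V_j/w_j$, that is, $C_j\succ0$. Inactive groups have $C_j=0$, so $g>0$. $\square$

## C Proof of Theorem 1

Take $w=(1,\dots,1)$. All $k\ge2$ groups are active, so Section B applies, and it remains to check that $g/h\le1$. Here $\mathsf{var}(\widehat\theta)=S^{-1}=\mathsf{cov}(\widehat\theta,\tilde\beta_j)$. Therefore $\mathsf{var}(D_j)=V_j-S^{-1}=C_j$, an identity familiar from Hausman (1978). Summing traces gives $h=g+\|\mathsf ED\|^2\ge g$, with equality when all $\beta_j$ agree. $\square$

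## D Proofs of Corollaries 2.1 and 2.2

By (6), a scale $c>0$ improves on the MLE exactly when $c<2g/h$. If $g/h\le1$, this is the condition $c<2c^\star$. If $g/h>1$, both conditions hold for every $c\in(0,1]$. This proves Corollary 2.1.

For Corollary 2.2, the symmetry of $C_j$ shows that the MSE matrix of group $j$ is

$$
V_j-c\{2C_j-c\,\mathsf E(D_jD_j')\}.
$$

Each of the finitely many active groups has $C_j\succ0$. The matrices in braces are therefore positive definite for all of them once $c>0$ is small enough. $\square$

## E Proofs of Theorems 3 and 4

Write $\widehat\beta=\widehat\beta(c^\star,w)$. Since $c^\star$ does at least as well as $c=0$, we have $\mathsf E\|\widehat\beta-\beta\|^2\le\mathsf{tr}\,V=O(n^{-1})$. This bound involves neither $w$ nor $\beta$, and Markov's inequality gives consistency. This proves Theorem 3.

In case (i) of Theorem 4, $\mathsf E\widehat\theta$ is the common coefficient vector of the active groups, so $\mathsf ED=0$. Thus $\widehat\beta$ is an unbiased linear function of the Gaussian vector $\tilde\beta$, as required.

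In case (ii), choose active groups $i$ and $j$ with $\beta_i\ne\beta_j$. Then

$$
\|\beta_i-\beta_j\|=\|\mathsf ED_i/w_i-\mathsf ED_j/w_j\|\le(w_i^{-1}+w_j^{-1})\sqrt h,
$$

so $h$ is bounded away from zero as $n\to\infty$. By (7), $0<g\le\mathsf{tr}\,V=O(n^{-1})$. It follows that

$$
\mathsf E\|\widehat\beta-\tilde\beta\|^2=(c^\star)^2h\le g^2/h=O(n^{-2}).
$$

Hence $\sqrt n(\widehat\beta-\beta)$ differs from $\sqrt n(\tilde\beta-\beta)\sim\mathcal N(0,nV)$ by a term that vanishes in mean square. It therefore converges in distribution to $\mathcal N(0,\Lambda)$, and by the Cauchy–Schwarz inequality its variance $n\Omega_n$ converges to $\Lambda\succ0$. So $\Omega_n$ is invertible for large $n$, and Slutsky's theorem completes the proof. $\square$
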